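# Simultaneous lower complexity bounds of first-order methods for bilinear saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang and Xu proved that the worst-case rate of first-order methods on convex-concave bilinear saddle-point problems (SPPs) is $1/t$. Their hard instance changes with $t$. We ask which error sequences $(\varepsilon_t)$ a single instance can force on a deterministic method at all iterations at once. When only the coupling matrix is hidden, we give an exact answer. The sequence can be forced if and only if an explicit energy, read off from the convex hull of the points $(2t+1,\varepsilon_t^{-2})$, is at most $(L_AR_XR_Y)^2$. The same energy gives the exact answer for strongly convex problems. With a smooth objective accessed through gradients, we show that error measures with the same worst-case rate obey different laws. Up to scaling, a nonincreasing sequence can be forced as a feasibility residual or duality gap exactly when $\sum_t t\varepsilon_t^2<\infty$. It can be forced as a tail bound on the error in the optimal value exactly when $\sum_t\varepsilon_t<\infty$.

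**Keywords** Convex optimization, saddle-point problems, first-order methods, information-based complexity, convergence curves

**Mathematics Subject Classification** 90C25, 90C47, 90C60, 68Q25

## 1 Introduction

Lower complexity bounds are usually quoted as convergence rates. Sublinear ones, however, are typically proved one iteration count at a time: given $t$, one builds an instance that resists $t$ iterations. Such a result says little about how slowly a method can be made to converge over a whole run.

We study this issue for the bilinear SPP
$$
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\langle Ax-b,y\rangle-g(y). \tag{1}
$$
The sets $X,Y$ are nonempty, closed and convex, the functions $f,g$ are real-valued, closed and convex, and $A$ is a bounded linear map. To allow infinite runs, the underlying spaces may be Euclidean or $\ell_2$. We assume that a saddle point $(x^*,y^*)$ exists and write
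$$
\phi(x)=\sup_{y\in Y}\mathcal L(x,y),\qquad \psi(y)=\inf_{x\in X}\mathcal L(x,y),\qquad \phi^*=\mathcal L(x^*,y^*).
$$
If $Y$ is the whole space and $g=0$, then (1) is the affinely constrained problem
$$
f^*=\min_{x\in X}\{f(x): Ax=b\}. \tag{2}
$$

Let $\|A\|\le L_A$, and let $R_X,R_Y$ be the primal and dual radii. Ouyang and Xu [17] prove lower bounds of order

- $L_AR_XR_Y/t$ for the primal error and duality gap of (1), and for the objective error of (2);
- $L_AR_X/t$ for the feasibility residual of (2);
- $L_AR_Y/(\mu t)$ for the distance to $x^*$ when $f$ is $\mu$-strongly convex.

Each of their instances is built on a block of size proportional to $t$, and it stops being hard after $O(t)$ iterations.

### 1.1 Main goal

Our question is the following.

> Which sequences of errors can one instance force on a first-order method at every iteration?

We use the oracle of [17],
$$
\mathcal O(x,y)=(\nabla f(x),\,Ax,\,A^\top y).
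$$
A *method* is any deterministic procedure that knows $X,Y,g,b$ and the parameters of the problem class. It may query the oracle anywhere, also outside $X\times Y$. One *iteration* consists of two successive oracle calls. This allows a product with $A$ followed by a product with $A^\top$, and it is how [17] encodes one step of the linearized augmented Lagrangian method. After $t\ge0$ iterations, the method outputs $(\bar x_t,\bar y_t)\in X\times Y$.

**Definition 1.** Fix a class of instances and an error measure. A nonnegative sequence $\varepsilon=(\varepsilon_t)$ is *forceable* if, for every method, some instance in the class has error at least $\varepsilon_t$ after $t$ iterations, for all $t$.

The usual lower bounds correspond to sequences with a single nonzero term.

### 1.2 Main results

Put $\omega_0=1$ and $\omega_i=2$ for $i\ge1$. With the conventions $1/0=\infty$ and $1/\infty=0$, define the *energy* of $\varepsilon=(\varepsilon_t)_{t\ge0}$ by
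$$
\mathcal E(\varepsilon)=\inf\Big\{\sum_{i\ge0}\frac{\omega_i}{\lambda_i}\ :\ \lambda_i\in(0,\infty],\quad s_t:=\sum_{i\le t}\omega_i\lambda_i\le\varepsilon_t^{-2}\ \text{ for all }t\Big\}. \tag{3}
$$
For finitely supported $\varepsilon$, it is computed as follows. Take the lower convex hull of the origin and the points $(2t+1,\varepsilon_t^{-2})$ with $\varepsilon_t>0$. Then sum $(\text{width})^2/\text{height}$ over its edges.

In the first two theorems the method also knows $f$, so only $A$ is hidden. The matching methods use $f$ only through the proximal mapping of its restriction to $X$.

**Theorem 1 (exact law for the convex case).** *Consider the instances of (1) with $f$ known, $\|A\|\le L_A$, $\|x^*\|\le R_X$, and $\|y\|\le R_Y$ on $Y$. A sequence $\varepsilon$ is forceable for the error $\phi(\bar x_t)-\phi^*$ if and only if*
$$
\mathcal E(\varepsilon)\le (L_AR_XR_Y)^2 .
$$

**Theorem 2 (exact law for the strongly convex case).** *Consider the instances of (1) with $f$ known and $\mu$-strongly convex, $\|A\|\le L_A$, and $\|y^*\|\le R_Y$. A sequence $\varepsilon$ is forceable for the error $\|\bar x_t-x^*\|$ if and only if*
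$$
\mathcal E(\varepsilon)\le (L_AR_Y/\mu)^2 .
$$

For a single iteration count, Theorem 1 gives the minimax error $L_AR_XR_Y/(2t+1)$. Now take $\varepsilon_t=1/(2t+1)$ for $t\le T$ and zero afterwards. The hull has slopes $1,4,8,\dots,4T$. Hence the largest fraction of the minimax error that one instance can enforce at all $t\le T$ is exactly
$$
\Big(1+\frac12\sum_{t=1}^T\frac1t\Big)^{-1/2}.
$$
In particular, no sequence $c/t$ with $c>0$ is forceable.

The next theorem returns to the setting in which $f$ is available only through the oracle. An error in the objective can change sign and vanish by accident, so we measure it by its supremum over all later iterations.

**Theorem 3 (smooth objectives and optimal values).** *Let $\nabla f$ be $L_f$-Lipschitz on the whole space, let $\|A\|\le L_A$, and put $K=L_fR_X^2+L_AR_XR_Y$.*

*(a) One method satisfies, on every instance of (2) with $\|x^*\|\le R_X$ and $\|y^*\|\le R_Y$,*
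$$
\sum_{t\ge1}(2t+1)\|A\bar x_t-b\|^2\le30L_A^2R_X^2,\qquad \sum_{t\ge1}\sup_{k\ge t}|f(\bar x_k)-f^*|\le12K .
$$

*(b) One method satisfies, on every instance of (1) with $\|x\|\le R_X$ on $X$ and $\|y\|\le R_Y$ on $Y$,*
$$
\sum_{t\ge1}(2t+1)\big(\phi(\bar x_t)-\psi(\bar y_t)\big)^2=O(K^2),\qquad \sum_{t\ge1}\sup_{k\ge t}|\mathcal L(\bar x_k,\bar y_k)-\phi^*|=O(K),
$$
*with absolute constants.*

*(c) Every nonincreasing sequence $(\varepsilon_t)_{t\ge1}$ with $\sum_t\varepsilon_t\le L_AR_XR_Y/100$ is forceable for each of the two suprema above, even with $f$ linear.*

**Corollary 1.** *Let $(\varepsilon_t)_{t\ge1}$ be nonincreasing. In the classes above, some positive multiple of $\varepsilon$ is forceable if and only if the following condition holds.*

| Error measure | Condition | For $\varepsilon_t=1/(t\log^p(t+1))$ |
|---|---|---|
| feasibility residual, primal error, duality gap, distance in Theorem 2 | $\sum_t t\varepsilon_t^2<\infty$ | $p>1/2$ |
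| tail supremum of the objective error or of the saddle-value error | $\sum_t\varepsilon_t<\infty$ | $p>1$ |

Thus, over a whole run, approximating the optimal value is strictly easier than closing the duality gap. No bound for a single iteration count detects this difference.

### 1.3 Literature review

**Bounds for one iteration count.** For linear equations, the exact rate $\|A\|\|x^*\|/(2t+1)$ is due to Nemirovski [15]. Work after [17] includes linearly convergent regimes [14] and randomized methods for linear systems [8]. Exact minimax errors are known for smooth minimization [9], fixed-point problems [18], and KKT residuals in a linearized ADMM model [6]. Subgame perfect methods [12] adapt to the observed answers but still aim at one final iteration. Our contribution concerns the joint behavior at many iteration counts.

**Faster rates on a fixed instance.** Several methods improve $O(\cdot)$ to $o(\cdot)$ on each fixed instance. See [1] for accelerated gradient methods and [2] for monotone equations. The latter also proves summability of $t$ times the squared residual, and the square-summability bounds in Theorem 3 are of that known type. To our knowledge, Theorems 1 and 2, the summability of the value errors, and the matching lower bounds are new.

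**Lower bounds from one instance.** For linear rates, one instance in $\ell_2$ can be hard at every iteration [16]. The asymptotic setting of information-based complexity [22] gives lower bounds along subsequences. Siegel and Wojtowytsch [20] characterize slow decay of convex gradient flows by an integrability condition. Pokutta [19] builds single hard instances for linear-oracle methods. Without constraints on $\|A\|\|x^*\|$, every nonincreasing residual curve is possible for GMRES [11].

**Techniques.** Our hard matrix is a weighted form of the difference matrix in [17], and its norm bound is a chain-sequence argument [24]. The rotation argument follows [15, 3]. The first inequality in Lemma 1(c) is a variant of Knopp's inequality [13]. The methods of Sections 4.1 and 4.2 are variable-step versions of the fully over-relaxed primal-dual method [4]; see also [5] for accelerated splitting under strong convexity. Section 4.3 uses the orthogonal residuals of Craig's method [7] and constraint aggregation [10]. Section 4.4 places Tseng's step [23] in a hybrid proximal scheme [21].

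### 1.4 Notation and outline

The parameters $L_A,R_X,R_Y,\mu$ are positive. We write $e_i$ for the standard basis vectors, $\iota_X$ for the indicator function of $X$, and $\operatorname{prox}_h(z)$ for the minimizer of $h+\frac12\|\cdot-z\|^2$. The zero sequence is trivially forceable and is excluded from now on.

Section 2 constructs instances that are hard under the linear span assumption. Section 3 removes that assumption and proves all the lower bounds. Section 4 gives the matching methods, and Section 5 lists open questions.

## 2 Simultaneous lower bounds under the linear span assumption

### 2.1 The energy of a sequence

Call $(\lambda_i)$ *admissible* if it satisfies the constraints in (3).

**Lemma 1.**

*(a) Suppose that $\varepsilon_T$ is the last nonzero term of $\varepsilon$. Then (3) has a minimizer with $\lambda_0\le\dots\le\lambda_T<\lambda_{T+1}=\infty$, given by the slopes of the hull. The numbers $\pi_t=\lambda_t^{-2}-\lambda_{t+1}^{-2}\ge0$ satisfy*
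$$
\sum_{t=0}^T\pi_ts_t=\mathcal E(\varepsilon),\qquad\text{and}\qquad s_t=\varepsilon_t^{-2}\ \text{ whenever }\pi_t>0 . \tag{4}
$$

*(b) In general, $\mathcal E(\varepsilon)$ is the supremum of the energies of the finite truncations of $\varepsilon$. If it is finite, (3) has a nondecreasing minimizer.*

*(c) We have $\sum_t(2t+1)\varepsilon_t^2\le\mathcal E(\varepsilon)$. If $\varepsilon$ is nonincreasing, then also $\mathcal E(\varepsilon)\le4\sum_t(2t+1)\varepsilon_t^2$.*

*Proof.* (a) The lower hull is the graph of an increasing, convex, piecewise linear function $S$ on $[0,2T+1]$. Let $\lambda_0$ be its slope on $[0,1]$, let $\lambda_t$ be its slope on $[2t-1,2t+1]$, and put $\lambda_t=\infty$ for $t>T$. Then $s_t=S(2t+1)\le\varepsilon_t^{-2}$ for $t\le T$, with equality at every vertex. This proves admissibility and the second claim in (4).

For any admissible $\lambda'$ with partial sums $s'_t$, summation by parts gives
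$$
\sum_{i\le T}\frac{\omega_i\lambda_i'}{\lambda_i^2}=\sum_{t\le T}\pi_ts_t'\le\sum_{t\le T}\pi_ts_t=\sum_{i\le T}\frac{\omega_i}{\lambda_i}.
$$
Since $1/\lambda_i'\ge2/\lambda_i-\lambda_i'/\lambda_i^2$, the sequence $\lambda$ is optimal. This also proves the first claim in (4).

(b) The energy is monotone in $\varepsilon$, so the supremum $E$ over truncations is at most $\mathcal E(\varepsilon)$. If $E<\infty$, the minimizers from (a) take values in the compact set $[1/E,\infty]$, and a subsequence converges termwise. The limit is nondecreasing and admissible for $\varepsilon$. Its cost is at most $E$ by Fatou's lemma.

(c) Let $\lambda$ be admissible. For $t\ge1$ we have $s_t=s_{t-1}+2\lambda_t$, so the Cauchy–Schwarz inequality gives
$$
\frac{2t+1}{s_t}+\frac{t^2}{s_t}=\frac{(t+1)^2}{s_t}\le\frac{(t-1)^2}{s_{t-1}}+\frac2{\lambda_t}.
$$
Sum over $t$, and use $s_0=\lambda_0$ and $\varepsilon_t^2\le1/s_t$, to obtain the first inequality.

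For the second, assume that the sum is finite and set $1/\lambda_i=\sup_{t\ge i}(2t+1)\varepsilon_t^2$. This is admissible because $s_t\le(2t+1)\lambda_t\le\varepsilon_t^{-2}$. Monotonicity of $\varepsilon$ gives $1/\lambda_i\le(2i+1)\varepsilon_i^2+2\sum_{k>i}\varepsilon_k^2$. Multiply by $\omega_i$ and sum. ∎

### 2.2 Weighted linear constraints

Suppose that $\mathcal E(\varepsilon)<\infty$, and take the minimizer from Lemma 1(b). For $i$ in the index set $I=\{i:\lambda_i<\infty\}$, define
$$
w_i=\sqrt{\omega_i\lambda_i},\qquad x_i^\circ=\sqrt{\frac1{\lambda_i}+\frac1{\lambda_{i+1}}},\qquad Ce_i=\frac1{x_i^\circ}\Big(\frac{e_i}{w_i}-\frac{e_{i+1}}{w_{i+1}}\Big),\qquad d=\frac{e_0}{w_0}.
$$
Terms with an index outside $I$ are omitted. Let $\mathcal K_t=\operatorname{span}\{e_i:i\in I,\ i<t\}$.

**Lemma 2.** *We have $\|C\|\le1$, $Cx^\circ=d$ and $\|x^\circ\|^2=\mathcal E(\varepsilon)$. Moreover, $\|Cx-d\|\ge\varepsilon_t$ for all $t$ and all $x\in\mathcal K_t$.*

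*Proof.* For finitely supported $x,y$, put $\xi_i=x_i/x_i^\circ$ and $\eta_i=y_i/w_i$. Then
$$
2\langle Cx,y\rangle=2\sum_i\xi_i(\eta_i-\eta_{i+1})\le\sum_i\Big(\frac{\xi_i^2}{\lambda_i}+\lambda_i\eta_i^2+\frac{\xi_i^2}{\lambda_{i+1}}+\lambda_{i+1}\eta_{i+1}^2\Big)=\|x\|^2+\|y\|^2 ,
$$
so $\|C\|\le1$. The formula for $\|x^\circ\|^2$ follows from (3). The series for $Cx^\circ$ telescopes to $d$, since $w_i\to\infty$ when $I$ is infinite.

If $t\notin I$, then $\varepsilon_t=0$. Otherwise the vector $w=\sum_{i\le t}w_ie_i$ is orthogonal to $C\mathcal K_t$, and it satisfies $\langle d,w\rangle=1$ and $\|w\|^2=s_t$. Hence $\|Cx-d\|\ge s_t^{-1/2}\ge\varepsilon_t$ on $\mathcal K_t$. ∎

### 2.3 An instance for the strongly convex case

**Lemma 3.** *There is a lower bidiagonal matrix $C'$ with $\|C'\|\le1$ such that $x'=C'^\top x^\circ$ has the following properties. The vector $d'=C'x'$ is a multiple of $e_0$, and $\|x-x'\|\ge\varepsilon_t$ for all $t$ and all $x\in\mathcal K_t$.*

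*Proof.* The Gram–Schmidt process gives $C=QR$, where $Q$ is an isometry, $R$ is upper triangular and $Q\mathcal K_t=C\mathcal K_t$. Column $i$ of $Q$ is supported on $\{0,\dots,i+1\}$, and column $j$ of $C$ on $\{j,j+1\}$. Hence $R=Q^\top C$ is upper bidiagonal.

Put $C'=R^\top$. Then $Qx'=Cx^\circ=d$, and $d'=C^\top d$ is a multiple of $e_0$. For $x\in\mathcal K_t$, Lemma 2 gives $\|x-x'\|=\|Qx-d\|\ge\varepsilon_t$. ∎

Consider the constraint $Cx=d$ with $f=0$, or the constraint $C'x=d'$ with $f=\frac12\|x\|^2$. Under the linear span assumption of [17], the $t$-th iterate lies in $\mathcal K_t$, because the matrices are lower bidiagonal. Lemmas 2 and 3 therefore bound the error of every such method at all iterations.

## 3 Simultaneous lower bounds for general first-order methods

### 3.1 Rotated instances

Let $M$ be a bounded matrix with countably many rows and columns. Let $d$ and $c$ be square-summable vectors indexed by its rows and columns, respectively. A *depth function* assigns a nonnegative integer to each row and column, subject to two conditions:

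- $d$ and $c$ are supported at depth zero;
- the depths of row $i$ and column $j$ differ by at most one whenever $M_{ij}\ne0$.

Given linear isometries $U,V$ into $\ell_2$ and a number $\nu\ge0$, the *rotated instance* has
$$
A=VMU^\top,\qquad b=Vd,\qquad f(x)=\tfrac\nu2\|x\|^2+\langle Uc,x\rangle,\qquad g=0 .
$$
Each of $X,Y$ is a prescribed ball centered at the origin, or the whole space.

**Proposition 1.** *For every method, even one that knows $f$, there are $U,V$ such that on the rotated instance, for all $t$, the vectors $U^\top\bar x_t$ and $V^\top\bar y_t$ vanish at depths greater than $2t$. The construction determines these two vectors without using any entry of $M$ whose row and column both have depth greater than $2t$.*

*Proof.* Split $\ell_2$ into mutually orthogonal infinite-dimensional subspaces, one for each column of $M$. We choose the corresponding column of $U$ as a unit vector in that subspace, so that $U$ is an isometry. We do the same for $V$ and the rows of $M$. The vectors of depth zero are chosen first, which fixes $b$ and $f$.

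Now run the method. When it submits its $n$-th query $(x,y)$, choose the vectors of depth $n$ orthogonal to all queries and outputs so far, including the current query. Each vector is subject to finitely many linear conditions, so this is possible.

All vectors chosen later will also be orthogonal to this query. Hence $U^\top x$ and $V^\top y$ are already determined and are supported at depths below $n$. It follows that $MU^\top x$ and $M^\top V^\top y$ are supported at depths at most $n$. The answers $Ax$ and $A^\top y$ can therefore be computed from the vectors already chosen, and they remain correct in the final instance.

The output of iteration $t$ is made before any vector of depth greater than $2t$ is chosen. This gives both claims. ∎

### 3.2 Lower bounds in Theorems 1 and 2

For $C$ and $C'$, give row $i$ depth $2i$ and column $i$ depth $2i+1$, and take $c=0$. Proposition 1 then yields $U^\top\bar x_t\in\mathcal K_t$ for all $t$.

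*Proof of the "if" part of Theorem 1.* Rotate the matrix $L_AC$ and the right-hand side $d/R_Y$. Take $f=0$, and let $X,Y$ be the balls of radii $R_X,R_Y$. The point $x^*=Ux^\circ/(L_AR_Y)$ solves $Ax=b$, and its norm is $\sqrt{\mathcal E(\varepsilon)}/(L_AR_Y)\le R_X$. Thus $(x^*,0)$ is a saddle point and $\phi^*=0$. By Lemma 2,
$$
\phi(\bar x_t)=R_Y\|A\bar x_t-b\|=\|C(L_AR_YU^\top\bar x_t)-d\|\ge\varepsilon_t .\qquad∎
$$

Taking $R_Y=1$ in this construction and removing the balls gives a bound for (2). Every $\varepsilon$ with $\mathcal E(\varepsilon)\le L_A^2R_X^2$ is forceable for the feasibility residual, with $f=0$ and $y^*=0$.

*Proof of the "if" part of Theorem 2.* Rotate $L_AC'$ and $L_Ad'$. Take $f=\frac\mu2\|x\|^2$, and let $X,Y$ be the whole spaces. The points $x^*=Ux'$ and $y^*=-\mu Vx^\circ/L_A$ satisfy $Ax^*=b$ and $\mu x^*+A^\top y^*=0$, so they form a saddle point. Also $\|y^*\|=\mu\sqrt{\mathcal E(\varepsilon)}/L_A\le R_Y$. By Lemma 3,
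$$
\|\bar x_t-x^*\|\ge\|U^\top\bar x_t-x'\|\ge\varepsilon_t .\qquad∎
$$

### 3.3 A lower bound for the optimal value

We hide one term of the optimal value in the middle of each of infinitely many chains.

*Proof of Theorem 3(c).* For $j\ge1$, put
$$
a_j=\varepsilon_{4^{j-1}},\qquad \theta_j=\sum_{i\ge j}2^{i-j}a_i,\qquad \delta_j=\theta_j-\theta_{j+1}.
$$
Monotonicity gives $\sum_j4^ja_j\le\frac{16}3\sum_t\varepsilon_t$, and exchanging sums gives $\sum_j4^j\theta_j\le2\sum_j4^ja_j$. Since $\theta_j=a_j+2\theta_{j+1}$, we obtain
$$
\delta_j-\sum_{i>j}\delta_i=a_j,\qquad \sum_j4^{j+1}\delta_j\le\frac{128}3\sum_t\varepsilon_t . \tag{5}
$$

Let $M$ be block diagonal. Its $j$-th block has order $2k=4^{j+1}$, with entries $1$ on the diagonal and $-1$ on the subdiagonal. The one exception is the entry $(k+1,k)$, which equals $-\sigma_j$ for a sign $\sigma_j$ to be chosen. On this block, let $d=\sqrt{\delta_j}\,e_1$ and $c=\sqrt{\delta_j}\,e_{2k}$.

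The equations $Mx=d$ and $M^\top y=-c$ have solutions whose $j$-th blocks are
$$
\sqrt{\delta_j}\,(1,\dots,1,\sigma_j,\dots,\sigma_j)\qquad\text{and}\qquad-\sqrt{\delta_j}\,(\sigma_j,\dots,\sigma_j,1,\dots,1).
$$
They form a saddle point for the objective $\langle c,x\rangle$, with value $\phi^*=\sum_j\sigma_j\delta_j$. We have $\|M\|\le2$, and (5) gives $2\|x^*\|\|y^*\|\le L_AR_XR_Y$.

Replace $(M,d,c)$ by $(\alpha M,\alpha\beta d,c/\beta)$, where $\alpha=L_A/2$ and $\beta=R_X/\|x^*\|$. This scaling does not depend on the signs and preserves the value. Afterwards $\|M\|\le L_A$, $\|x^*\|\le R_X$ and $\|y^*\|\le R_Y$. The saddle point therefore remains one if we impose the two balls.

Each block defines a path through its rows and columns, with ends at row $1$ and column $2k$. Let depth be the distance to the nearer end. The row and column containing $\sigma_j$ both have depth $4^{j+1}-1>2\cdot4^j$.

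Run the construction of Proposition 1 with $\nu=0$. At $t=4^j$, let $v_j$ be $f(\bar x_t)$ or $\mathcal L(\bar x_t,\bar y_t)$, according to the error measure. This number is determined before any of $\sigma_j,\sigma_{j+1},\dots$ is needed. Choose $\sigma_j$ so that $|v_j-\sum_{i\le j}\sigma_i\delta_i|\ge\delta_j$.

By (5), the final instance has $|v_j-\phi^*|\ge a_j$ for all $j$. For $4^{j-1}\le t\le4^j$, the supremum of the errors from iteration $t$ onward is thus at least $a_j\ge\varepsilon_t$. ∎

## 4 On the tightness of the simultaneous lower bounds

Write $h=f+\iota_X$ and $\tilde g=g+\langle b,\cdot\rangle+\iota_Y$.

In Sections 4.1 and 4.2, we assume that $\mathcal E(\varepsilon)$ exceeds the threshold of the respective theorem. By Lemma 1(b), some finite truncation exceeds it too, and it suffices to show that this truncation is not forceable. We therefore let $\varepsilon_T$ be the last nonzero term and take $\lambda_t,s_t,\pi_t$ from Lemma 1(a).

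### 4.1 A matching method for the convex case

Rescale $x$ and $y$ so that $\|A\|\le1$, $Y$ lies in the unit ball, and $\|x^*\|\le L_AR_XR_Y$. The errors are unchanged. The conjugate $G=\tilde g^*$ is $1$-Lipschitz, and $\phi(x)=h(x)+G(Ax)$ on $X$. Put
$$
\alpha_t=\sum_{i=t}^T\pi_i\sqrt{s_i},\qquad \tau_t=\alpha_t\lambda_t,\qquad \rho_t=\lambda_t/\lambda_{t+1}.
$$

Start from $p_0=x_0=\operatorname{prox}_{\tau_0h}(0)$ and $q_0=0$. For $t=0,\dots,T-1$, compute
$$
\begin{aligned}
z_t&=\operatorname{prox}_{\tau_tG}(Ap_t+q_t), & \eta_t&=Ap_t+q_t-z_t,\\
z_t'&=\operatorname{prox}_{\tau_{t+1}G}(z_t+\rho_t\eta_t), & \eta_t'&=z_t+\rho_t\eta_t-z_t',\\
q_{t+1}&=\eta_t+\eta_t'-q_t,\\
x_{t+1}&=\operatorname{prox}_{\tau_{t+1}h}(p_t-A^\top q_{t+1}), & p_{t+1}&=2x_{t+1}-p_t .
\end{aligned} \tag{6}
$$
The output is $\bar x_t=s_t^{-1}\sum_{i\le t}\omega_i\lambda_ix_i$. Each iteration uses one product with $A$ followed by one with $A^\top$. For the analysis, we also define $z_T$ and $\eta_T$ by the first line of (6).

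**Lemma 4.** *The errors $\Delta_t=\phi(\bar x_t)-\phi^*$ satisfy*
$$
\sum_{t=0}^T\pi_ts_t\big(2\sqrt{s_t}\,\Delta_t-1\big)\le\|x^*\|^2 .
$$

*Proof.* Define
$$
\begin{aligned}
m_t&=\lambda_0\big[h(x_0)+G(z_0)-\phi^*\big]+\sum_{i=1}^t\lambda_i\big[2h(x_i)+G(z_{i-1}')+G(z_i)-2\phi^*\big],\\
v_t&=\lambda_0(Ax_0-z_0)+\sum_{i=1}^t\lambda_i(2Ax_i-z_{i-1}'-z_i).
\end{aligned}
$$
Jensen's inequality and the Lipschitz continuity of $G$ give
$$
s_t\Delta_t\le m_t+\|v_t\|. \tag{7}
$$
From (6),
$$
Ap_t-q_{t+1}=z_t-\eta_t'=z_t'-\rho_t\eta_t,\qquad Ap_{t+1}+q_{t+1}=z_{t+1}+\eta_{t+1}. \tag{8}
$$
Adding these identities yields $2Ax_{t+1}-z_t'-z_{t+1}=\eta_{t+1}-\rho_t\eta_t$. Since $v_0=\lambda_0\eta_0$, it follows that $v_t=\lambda_t\eta_t$ for all $t$.

Let $z^*=Ax^*$ and $N(\xi)=\|\xi\|^2-\|A\xi\|^2\ge0$. We track the potential
$$
\Phi_t=2\alpha_tm_t+N(p_t-x^*)+\|z_t-z^*\|^2+\|\eta_t\|^2 .
$$

Since $\eta_t\in\tau_t\partial G(z_t)$,
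$$
2\tau_t\big(G(z_t)-G(z^*)\big)\le\|z_t+\eta_t-z^*\|^2-\|z_t-z^*\|^2-\|\eta_t\|^2 . \tag{9}
$$
Since $\eta_t'\in\tau_{t+1}\partial G(z_t')$ and $2\langle\eta_t',\rho_t\eta_t\rangle-\|\eta_t'\|^2\le\rho_t^2\|\eta_t\|^2$,
$$
\begin{aligned}
2\tau_{t+1}\big(G(z_t')-G(z^*)\big)&\le2\langle\eta_t',z_t+\rho_t\eta_t-\eta_t'-z^*\rangle\\
&\le\|z_t-z^*\|^2-\|z_t-\eta_t'-z^*\|^2+\rho_t^2\|\eta_t\|^2 .
\end{aligned} \tag{10}
$$
The last line of (6) gives
$$
\begin{aligned}
4\tau_{t+1}\big(h(x_{t+1})-h(x^*)\big)&\le4\langle p_t-A^\top q_{t+1}-x_{t+1},\,x_{t+1}-x^*\rangle\\
&=N(p_t-x^*)+\|Ap_t-q_{t+1}-z^*\|^2\\
&\quad-N(p_{t+1}-x^*)-\|Ap_{t+1}+q_{t+1}-z^*\|^2 ,
\end{aligned} \tag{11}
$$
where the equality uses $p_t+p_{t+1}=2x_{t+1}$.

Add (10), (11), and (9) at index $t+1$. The left-hand sides sum to $2\alpha_{t+1}(m_{t+1}-m_t)$. On the right, two pairs of terms cancel by (8). We obtain
$$
\Phi_t-\Phi_{t+1}\ge2(\alpha_t-\alpha_{t+1})m_t+(1-\rho_t^2)\|\eta_t\|^2=\pi_t\big(2\sqrt{s_t}\,m_t+\|v_t\|^2\big).
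$$
At the last index, $\pi_T=\lambda_T^{-2}$ gives $\Phi_T\ge\pi_T(2\sqrt{s_T}\,m_T+\|v_T\|^2)$.

At the first index, we have $2\tau_0(h(x_0)-h(x^*))\le\|x^*\|^2-\|x_0-x^*\|^2$ and $z_0+\eta_0=Ax_0$. Together with (9), these give $\Phi_0\le\|x^*\|^2$. Therefore
$$
\sum_{t=0}^T\pi_t\big(2\sqrt{s_t}\,m_t+\|v_t\|^2\big)\le\|x^*\|^2 .
$$
Finally, (7) implies
$$
2\sqrt{s_t}\,m_t+\|v_t\|^2\ge2s_t^{3/2}\Delta_t-2\sqrt{s_t}\,\|v_t\|+\|v_t\|^2\ge2s_t^{3/2}\Delta_t-s_t .\qquad∎
$$

*Proof of the "only if" part of Theorem 1.* Suppose that some instance has $\Delta_t\ge\varepsilon_t$ for all $t\le T$. By (4), $\sqrt{s_t}\,\Delta_t\ge1$ whenever $\pi_t>0$. Lemma 4 then gives $\mathcal E(\varepsilon)=\sum_t\pi_ts_t\le(L_AR_XR_Y)^2$, a contradiction. ∎

**Remark 1.** Apply (6) to a consistent system $Ax=b$, with $h=0$ and $G(z)=\|z-b\|$. The vectors $z_t-b$, $\eta_t$ and $\eta_t'$ are multiples of $Ap_t+q_t-b$. Hence $\bar x_t$ lies in the Krylov subspace $\operatorname{span}\{(A^\top A)^iA^\top b:i<t\}$. Let $r_t$ be the smallest residual norm on that subspace, which is attained by conjugate gradients on the normal equations. Method (6) never goes below $r_t$, so
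$$
\sum_{t\ge0}(2t+1)r_t^2\le\mathcal E(r)\le\|A\|^2\|x^*\|^2 .
$$
For linear systems, one method thus meets the exact law for every target sequence at once.

### 4.2 A matching method for the strongly convex case

Divide $\mathcal L$ by $\mu$ and rescale $y$. Then $h$ is $1$-strongly convex, $\|A\|\le1$ and $\|y^*\|\le L_AR_Y/\mu$.

Put $\kappa_0=0$ and $\kappa_{t+1}=s_t/\lambda_{t+1}+1$, so that $\kappa_t=s_t/\lambda_t-1$ for $t\le T$. Starting from $p_0=q_0=0$, compute
$$
\begin{aligned}
x_t&=\operatorname*{arg\,min}_x\Big\{h(x)+\frac{\kappa_t}2\|x\|^2-\langle p_t-A^\top q_t,x\rangle\Big\}, & p_{t+1}&=(\kappa_t+\kappa_{t+1})x_t-p_t,\\
y_t&=\operatorname{prox}_{\kappa_{t+1}\tilde g}(q_t+Ap_{t+1}), & q_{t+1}&=2y_t-q_t .
\end{aligned}
$$
The output $\bar x_t=x_t$ is available after $t$ iterations.

**Lemma 5.** *We have $\sum_{t=0}^T\pi_ts_t^2\|x_t-x^*\|^2\le\|y^*\|^2$.*

*Proof.* Put $\xi_t=p_t-\kappa_tx^*$ and $\zeta_t=q_t-y^*$, and let
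$$
P(\xi,\zeta)=\|\xi\|^2+\|\zeta\|^2-2\langle A\xi,\zeta\rangle\ge0 .
$$
Fix $t$ and write $u=x_t-x^*$, $v=y_t-y^*$ and $\sigma=\kappa_t+\kappa_{t+1}$. Then $\xi_{t+1}=\sigma u-\xi_t$ and $\zeta_{t+1}=2v-\zeta_t$.

At the saddle point, $-A^\top y^*\in\partial h(x^*)$ and $Ax^*\in\partial\tilde g(y^*)$. Strong monotonicity of $\partial h$ and monotonicity of $\partial\tilde g$ give
$$
\langle\xi_t-A^\top\zeta_t,u\rangle\ge(\kappa_t+1)\|u\|^2,\qquad \langle\zeta_t+A\xi_{t+1},v\rangle\ge\|v\|^2 .
$$
Consequently,
$$
\begin{aligned}
P(\xi_t,\zeta_t)-P(\xi_{t+1},-\zeta_t)&=2\sigma\langle\xi_t-A^\top\zeta_t,u\rangle-\sigma^2\|u\|^2\ge\sigma(2+\kappa_t-\kappa_{t+1})\|u\|^2,\\
P(\xi_{t+1},-\zeta_t)-P(\xi_{t+1},\zeta_{t+1})&=4\langle\zeta_t+A\xi_{t+1},v\rangle-4\|v\|^2\ge0 .
\end{aligned}
$$
The coefficient in the first line equals
$$
\Big(\frac{s_t}{\lambda_t}+\frac{s_t}{\lambda_{t+1}}\Big)\Big(\frac{s_t}{\lambda_t}-\frac{s_t}{\lambda_{t+1}}\Big)=\pi_ts_t^2 .
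$$
Sum over $t$ and use $P(\xi_0,\zeta_0)=\|y^*\|^2$. ∎

*Proof of the "only if" part of Theorem 2.* If $\|x_t-x^*\|\ge\varepsilon_t$ for all $t\le T$, then (4) and Lemma 5 give $\mathcal E(\varepsilon)\le(L_AR_Y/\mu)^2$, a contradiction. ∎

### 4.3 Affinely constrained problems with a smooth objective

The idea is to make successive residuals orthogonal. Each component of $y^*$ then contributes to the objective error only once.

*Proof of Theorem 3(a).* Put $\Lambda=2K/R_X^2\ge2L_f$ and $x_0=0$. With $r_k=Ax_k-b$, define
$$
X_k=\{x\in X:\langle r_i,Ax-b\rangle=0\text{ for all }i<k\},\qquad x_k=\operatorname{Proj}_{X_k}\big(x_{k-1}-\nabla f(x_{k-1})/\Lambda\big).
$$
Iteration $k$ obtains $\nabla f(x_{k-1})$ and $r_{k-1}$ from its first call, and $A^\top r_{k-1}$ from its second. The set $X_k$ is then known, and it contains $x^*$. The output is $\bar x_t=S_t^{-1}\sum_{k=1}^tkx_k$, where $S_t=t(t+1)/2$.

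The residuals are mutually orthogonal, so $\|r_k\|\le\|r_k-r_{k-1}\|\le L_A\|x_k-x_{k-1}\|$. The standard projected gradient inequality gives
$$
f(x_k)-f^*\le\frac\Lambda2\big(\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2\big)-\frac\Lambda4\|x_k-x_{k-1}\|^2 . \tag{12}
$$
Let $\delta_k=f(x_k)-f^*+\langle y^*,r_k\rangle$, which is nonnegative by the saddle-point property.

Fix $n$, and define $p\ge0$ by $\sum_{k=1}^n\|r_k\|^2=p^2L_A^2R_X^2$. The inequalities of Bessel and Cauchy–Schwarz give $\sum_{k=1}^n|\langle y^*,r_k\rangle|\le Kp$. Summing (12), we obtain
$$
0\le\sum_{k=1}^n\delta_k\le K\big(1+p-p^2/2\big).
$$
Hence $p\le1+\sqrt3$. Also, the numbers $m_k=\delta_k+|\langle y^*,r_k\rangle|$ satisfy $\sum_{k=1}^nm_k\le K(1+2p-p^2/2)\le3K$. Both bounds hold for every $n$.

By orthogonality, $\|A\bar x_t-b\|^2=S_t^{-2}\sum_{k\le t}k^2\|r_k\|^2$. Since $\sum_{t\ge k}(2t+1)/S_t^2=4/k^2$,
$$
\sum_{t\ge1}(2t+1)\|A\bar x_t-b\|^2=4\sum_{k\ge1}\|r_k\|^2\le30L_A^2R_X^2 .
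$$

Convexity bounds $f(\bar x_t)-f^*$ from above, and the saddle-point property gives $f(\bar x_t)-f^*\ge-\langle y^*,A\bar x_t-b\rangle$. Together they yield $|f(\bar x_t)-f^*|\le S_t^{-1}\sum_{k\le t}km_k$. Therefore
$$
\sum_{t\ge1}\sup_{n\ge t}|f(\bar x_n)-f^*|\le\sum_{k\ge1}km_k\sum_{t\ge1}\frac1{S_{\max(k,t)}}=\sum_{k\ge1}\frac{4k}{k+1}\,m_k\le12K .\qquad∎
$$

### 4.4 Saddle-point problems with a smooth objective

We run stages of doubling length. The duality gap will be linear in the distance moved during a stage, while the change in $\mathcal L$ will be quadratic.

*Proof of Theorem 3(b).* Rescale so that $R_X=R_Y=1$, and let $Z=X\times Y$. The map $F(x,y)=(\nabla f(x)+A^\top y,\,b-Ax)$ is then $K$-Lipschitz. For $w=(x',y')$ and $z=(x,y)$ in $Z$, put $H(z)=g(y)$ and
$$
D(w,z):=\mathcal L(x',y)-\mathcal L(x,y')\le\langle F(w),w-z\rangle+H(w)-H(z).
$$

Stage $j\ge0$ has a center $c_j$, with $c_0=0$. Put $n=2^j$ and $\gamma_j=K/n$. Starting from $z_0=c_j$, compute for $k=1,\dots,n$
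$$
\begin{aligned}
w_k&=\operatorname*{arg\,min}_{w\in Z}\Big\{H(w)+\langle F(z_{k-1}),w\rangle+\frac K2\|w-z_{k-1}\|^2+\frac{\gamma_j}2\|w-c_j\|^2\Big\},\\
z_k&=w_k-\big(F(w_k)-F(z_{k-1})\big)/K .
\end{aligned}
$$
Each step takes one iteration. Let $\bar w_j$ be the average of $w_1,\dots,w_n$, and set $c_{j+1}=(\bar w_j+z_n)/2$. The method outputs $\bar w_j$ for $2^{j+1}-1\le t\le2^{j+2}-2$.

The optimality condition for $w_k$ and the bound $\|z_k-w_k\|\le\|w_k-z_{k-1}\|$ give, for $z\in Z$,
$$
D(w_k,z)+\gamma_j\langle w_k-c_j,w_k-z\rangle\le K\langle z_{k-1}-z_k,w_k-z\rangle\le\frac K2\big(\|z_{k-1}-z\|^2-\|z_k-z\|^2\big).
$$
The left-hand side is convex in $w_k$. Average over $k$, expand the inner product into squares, and use $\|\bar w_j-z\|^2+\|z_n-z\|^2\ge2\|c_{j+1}-z\|^2$. With $a_j=\|\bar w_j-c_j\|$, this gives
$$
D(\bar w_j,z)\le\gamma_j\Big(\|c_j-z\|^2-\|c_{j+1}-z\|^2-\tfrac12a_j^2\Big)\qquad\text{for all }z\in Z. \tag{13}
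$$

Taking $z=z^*:=(x^*,y^*)$ in (13) shows that $\|c_j-z^*\|\le\sqrt2$ and $\sum_ja_j^2\le4$. Taking $z=\bar w_j$ shows that $\|c_{j+1}-\bar w_j\|\le a_j$.

Thus $\|c_{j+1}-c_j\|\le2a_j$, and each center is within $3\sqrt2$ of every point of $Z$. By (13), the duality gap at $\bar w_j$ is at most $12\sqrt2\,\gamma_ja_j$. The weights $2t+1$ attached to $\bar w_j$ sum to at most $4^{j+2}$. This proves the first bound.

For the second bound, take $w=(x,y)$ and $w'=(x',y')$ in $Z$. The mixed point $z=(x',y)$ satisfies
$$
\mathcal L(w)-\mathcal L(w')=D(w,z)+D(w',z),
$$
and it is within $\|w-w'\|$ of both $w$ and $w'$.

Apply this identity to $\bar w_j$ and $\bar w_{j+1}$, in both orders. Since $\|\bar w_j-\bar w_{j+1}\|\le a_j+a_{j+1}$, each mixed point is within $2(a_j+a_{j+1})$ of both $c_j$ and $c_{j+1}$. Hence (13) yields
$$
|\mathcal L(\bar w_j)-\mathcal L(\bar w_{j+1})|\le6\gamma_j(a_j+a_{j+1})^2 .
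$$
The duality gap tends to zero, so $\mathcal L(\bar w_j)\to\phi^*$. Telescoping, we conclude that
$$
\sum_j2^{j+1}\sup_{i\ge j}|\mathcal L(\bar w_i)-\phi^*|\le\sum_j2^{j+1}\sum_{i\ge j}6\gamma_i(a_i+a_{i+1})^2\le24K\sum_i(a_i+a_{i+1})^2\le384K .\qquad∎
$$

*Proof of Corollary 1.* If $\sum_tt\varepsilon_t^2<\infty$, set $\varepsilon_0=\varepsilon_1$. The energy is then finite by Lemma 1(c), and it is homogeneous of degree two. The instances of Section 3.2 therefore force a positive multiple of $\varepsilon$. They also cover the duality gap, which is at least the primal error. Necessity in the first row follows from Lemma 1(c), Theorems 1 and 2, and Theorem 3(a,b). The second row follows from Theorem 3. ∎

## 5 Concluding remarks

We have determined which error sequences one bilinear SPP can force on a deterministic first-order method. When only the matrix is hidden, one energy gives the exact answer in both the convex and the strongly convex case. With a smooth objective, residuals and duality gaps obey a square-summability law, while errors in the optimal value obey a stronger summability law.

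Three questions remain. First, the methods of Sections 4.1 and 4.2 depend on the target sequence. Remark 1 removes this dependence for linear systems, but we do not know whether one method attains the exact law for all targets on nonlinear problems. Second, our exact constants require $f$ to be known, and an exact law involving $L_f$ is open. Third, like the bounds in [17], our lower bounds concern deterministic methods. Their randomized versions are not addressed here.
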